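\documentclass{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsfonts,amssymb}

\def\Exp{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\I}{{\bf I}}
\newcommand{\Cov}{{\tt Cov}}
\newcommand{\tr}{{\tt tr}}
\newcommand{\dv}{{\tt div}}
\newcommand{\HS}{{\rm HS}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\title{Generic noise identifies the effects of interventions\\ in high-dimensional systems with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trace method tells cause from effect by assuming that a covariance matrix is in generic orientation relative to a mechanism. We show that, for systems observed in continuous time, this assumption determines the effects of interventions. Let $n$ observed variables be part of a stochastic differential equation with Lipschitz drift, feedback and any number of hidden variables. If the noise driving them has an anisotropic, randomly rotated covariance, then the distribution under a force acting on a few coordinates is an explicit reweighting of the observed distribution. The error is $O(n^{-1/6})$, and $O(n^{-1/2})$ for smooth drifts, which is optimal. Perfect interventions are identified as $n\to\infty$. No graph, sparsity, parametric form or external instrument is required, and $O(\log n)$ trajectories suffice for all pairs of variables. For isotropic noise, identification is impossible.
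\end{abstract}

\section{Motivation}

A causal model should predict how a system behaves when someone intervenes in it \cite{Pearl}. If all variables of a diffusion process are observed, its generator determines the post-intervention distributions \cite{Sokol}. With hidden variables, systems that look the same can react quite differently to an intervention, and the known remedies add structure. Linear autoregressive models are generically identifiable if the noise is non-Gaussian and the hidden variables do not outnumber the observed ones \cite{Geiger}. Other results use sparse linear dynamics with few hidden factors \cite{Jalali}, graphical conditions on linear equations \cite{Garcez}, a given instrumental process \cite{Pennig}, or several environments with different noise covariances \cite{Wang}.

An assumption of a different kind was proposed by Janzing, Hoyer and Sch\"olkopf \cite{JHS}: the covariance matrix of the cause is randomly rotated relative to the mechanism that acts on it. In high dimensions this forces identities between traces, which fail in the backward direction. Their method has been extended to small samples and to the detection of common causes \cite{Zscheischler}, sharpened \cite{Jambulapati}, and transferred to linear filters and other groups \cite{Shajarisales,Besserve}. A related assumption measures the strength of confounding in linear regression \cite{JS}. The conclusions in this line of work concern a causal direction or a scalar measure of confounding. They leave open how much of a causal model generic orientation can determine.

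This paper shows that it can determine interventional distributions, for non-linear dynamics with arbitrarily many hidden confounders. We let the input of the mechanism be the noise $W$ that drives the $n$ observed variables $X$. Its covariance $C$ is visible in the quadratic variation of $X$. With $\tau(\cdot):=\tr(\cdot)/n$, put
\[
G:=C-\tau(C)\I,\qquad \kappa:=\tau(G^2)=\tau(GC)\,.
\]
We prove that the observable process $(GX)^i$ serves as an instrumental variable for $X^i$, for each $i$. After a scalar filter, which is found from traces of covariance matrices, an exponential tilt by this process reproduces the effect of pushing $X^i$.

An example shows why anisotropy helps. Let $X_0=0$ and $X^i=W^i$ for $i>2$. For $i=1,2$, compare the systems
\[
dX^i_t=Z\,dt+dW^i_t\qquad\hbox{and}\qquad dX^i_t=\frac{X^1_t+X^2_t}{1+2t}\,dt+dW^i_t\,,
\]
where $Z$ is a hidden standard Gaussian. Only in the second system does $X^1$ influence $X^2$. For $C=\I$ the two have the same distribution, because the second drift is the conditional expectation of $Z$ given the observed past. Now let $C$ be anisotropic and randomly rotated. Each entry of $G$ is of order $n^{-1/2}$, so $(GX)^1$ hardly feels the drifts and is close to $(GW)^1$. On the other hand,
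\[
\Cov\big((GW_t)^1,W^j_t\big)=t\,(GC)_{1j}\approx t\,\kappa\,\delta_{1j}\,.
\]
Thus $(GX)^1$ is a noisy reading of the noise that drives $X^1$, assembled from many weak correlations with the other coordinates. Up to $O(n^{-1/2})$, it is correlated with $X^2$ in the second system and uncorrelated with it in the first.

In general the drift acts on all $n$ coordinates and cannot be neglected in $(GX)^1$. The main step of our proof shows that its contribution splits into a scalar filter of $(GW)^1$ and a term that behaves like independent Gaussian noise.

Several ingredients are borrowed. Girsanov weights represent interventions in \cite{Roysland} and responses away from equilibrium in \cite{Baiesi}; in our setting those weights would require the drift and the hidden state. Instruments aggregated from a large cross-section appear in \cite{Gabaix}. Infinitesimal rotations are a standard device in Stein's method \cite{CM}, and our scalar filter is akin to the reaction term of mean-field theory \cite{TAP}.

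Section~\ref{Iden} proves the identification formula (Theorem~\ref{main}), its extension to perfect interventions, and a lower bound. Section~\ref{Alg} treats finite samples, and Section~\ref{Gen} weakens the independence assumption.

\section{Identifiability results}\label{Iden}

The state $S_t=(X_t,Z_t)\in\R^n\times\R^m$, of which only $X$ is observed, evolves for $0\le t\le T$ according to
\begin{equation}\label{model}
dX_t=b(t,S_t)\,dt+dW_t,\qquad dZ_t=\tilde b(t,S_t)\,dt+\sigma\,dW'_t,\qquad S_0=s_0(\zeta)\,.
\end{equation}
Here $W'$ is a standard Brownian motion and $\zeta$ a standard Gaussian vector. Their dimensions and $m$ are arbitrary. We call $(b,\tilde b,\sigma,s_0)$ the {\it mechanism}. It is non-random and unknown. We write $\|\cdot\|$ for the operator norm of a matrix and for the supremum of the Euclidean norm along a path. For a constant $L$ we assume:

\begin{itemize}
\item[(A1)] The drift $(b,\tilde b)$ is measurable, bounded on $[0,T]\times\{0\}$, and $C^1$ in the state. The map $s_0$ is $C^1$. The Jacobians of both, and $\sigma$, have norm at most $L$.
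\item[(A2)] $W=UW^0$, where $W^0$ is a Brownian motion with diagonal covariance $\Lambda$ per unit time, $U$ is Haar distributed on $SO(n)$, and $U,W^0,W',\zeta$ are independent. The matrix $C=U\Lambda U^T$ satisfies $\I/L\le C\le L\I$ and $\kappa\ge1/L$.
\end{itemize}

Using $O(n)$ would give the same distribution of $C$, namely the prior of \cite{JHS}. We call the drift {\it smooth} if its Jacobian is an $L$-Lipschitz function of the state with respect to the Hilbert--Schmidt norm. Linear drifts, and drifts $A\tanh(Bs)$ with bounded $\|A\|,\|B\|$, are smooth. Set
\[
\delta_n:=n^{-1/2}\ \hbox{ for smooth drifts},\qquad \delta_n:=n^{-1/6}\ \hbox{ otherwise}.
\]
The rotation $U$ is drawn once. The observer sees the law of $X$ given $U$. We write $P_U,\Exp_U,\Cov_U$ for conditioning on $U$, while $\Exp$ also averages over $U$.

An {\it intervention} adds to the drift of $X$ a force
\begin{equation}\label{force}
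h_t=\sum_{l=1}^k\alpha_l\,e_l(t)\,u_l\,.
\end{equation}
The $u_l\in\R^n$ are unit vectors, not necessarily distinct. Each $e_l\in L^2[0,T]$ has norm at most $L$ and vanishes before some time $t_l$. Each $\alpha_l$ is an $L$-Lipschitz functional of $(X_t)_{t\le t_l}$ with $|\alpha_l|\le L$. None of them depends on $U$. Constant $\alpha_l$ give prescribed forces, and general $\alpha_l$ give feedback control. Expectation under the intervention is denoted by $\Exp^h_U$.

All constants below depend only on $L,T,k$. The words ``bounded'' and ``Lipschitz'' refer to such constants, and $n$ is assumed to exceed one. For a random quantity, $F=O(r)$ means that $F/r$ is bounded in $L^q$ for every $q<\infty$, with a bound that may also depend on $q$. We use the following known facts \cite{Ledoux,Pisier,Meckes,Bellec}.

\begin{Lemma}[concentration of measure]${}$\\\label{conc}
(a) Let $\xi$ be a standard Gaussian vector. If $f$ is $1$-Lipschitz, then $\Exp e^{\lambda(f(\xi)-\Exp f)}\le e^{\lambda^2/2}$. If $f$ is locally Lipschitz, then $\|f-\Exp f\|_q\le c_q\|\nabla f\|_q$. Both statements hold on Wiener space with the Cameron--Martin norm.\\
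(b) If $f:SO(n)\to\R$ is $1$-Lipschitz for $\|\cdot\|_\HS$, then $|f(U)-\Exp f|\le\epsilon$ with probability at least $1-2e^{-cn\epsilon^2}$, where $c>0$ is absolute.\\
(c) For $\xi$ standard Gaussian in $\R^n$ and Lipschitz $F:\R^n\to\R^n$,
\[
\Exp(\xi\cdot F-\tr\,\nabla F)^2=\Exp|F|^2+\Exp\,\tr\big((\nabla F)^2\big)\,.
\]
\end{Lemma}

For $e\in L^2[0,T]$ let $w(e):=\int e\,dW$ and $\bar e(t):=\int_0^te$. Let $\omega:=(W,W',\zeta)$, with norm $\|W\|+\|W'\|+|\zeta|$. By Gronwall's inequality, the path $S$ is a Lipschitz function of $\omega$.

We first isolate the average reaction of a coordinate to its own noise. Let $D_t$ be the Jacobian of the whole drift at $(t,S_t)$, and $\nabla b_t$ that of $b$. Let $\Phi$ solve $\partial_t\Phi(t,s)=D_t\Phi(t,s)$ with $\Phi(s,s)=\I$, and let $\iota$ embed $\R^n$ into the state space. The derivative of $b_t:=b(t,S_t)$ along a continuous perturbation $y$ of $W$ is
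\begin{equation}\label{var}
\nabla b_t\,\iota\,y_t+\int_0^t\nabla b_t\,\Phi(t,s)D_s\iota\,y_s\,ds\,.
\end{equation}
Define the {\it self-response} by
\[
M(t,s):=\Exp\,\tau\big(\nabla b_t\,\Phi(t,s)\iota\big)\quad(s\le t),\qquad M(t,s):=0\quad(s>t)\,.
\]
Kernels that vanish for $s>t$ will be called {\it causal}, and we identify kernels with operators on $L^2[0,T]$. The kernel $M$ is bounded by $Le^{LT}$ and is $L^2e^{LT}$-Lipschitz in $s\in[0,t]$. The Neumann series shows that $(\I+M)^{-1}$ is bounded. Put
\[
r_t:=b_t-\Exp_Ub_t-w(M(t,\cdot)),\qquad r(a):=\int_0^Ta(t)\,r_t\,dt\,.
\]
Then, for $a\in L^2[0,T]$,
\begin{equation}\label{split}
\int a\,dX-\Exp_U\int a\,dX=w\big((\I+M^*)a\big)+r(a)\,.
\end{equation}

The vectors $r_t$, and $r(a)$ with $\|a\|_2$ bounded, will be called {\it residuals}. We have $w(M(t,\cdot))=M(t,t)W_t-\int_0^t\partial_sM(t,s)W_s\,ds$ and $\partial_s\Phi(t,s)=-\Phi(t,s)D_s$. Subtracting $w(M(t,\cdot))$ therefore removes the mean normalized trace from each matrix in (\ref{var}). Hence every residual has the form $V=F(\omega)-\Exp_UF$, where $F$ is Lipschitz and its derivative along $y$ is
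\begin{equation}\label{res}
\int J_s\,y_s\,\mu(ds),\qquad\hbox{with $\|J_s\|$ bounded and }\ \Exp\,\tau(J_s)=0\,.
\end{equation}
The measure $\mu$ is non-random and has bounded mass. It is Lebesgue measure plus a unit mass at $t$ for $r_t$, and $(1+|a(s)|)\,ds$ for $r(a)$. For a scalar path $\beta$ we set
\[
\theta(\beta):=\int\tau(J_s)\,\beta(s)\,\mu(ds)\,.
\]

To control the dependence on $U$, regard a random variable as a function of $U$ with values in the $L^q$-space of $(W^0,W',\zeta)$. Call it {\it stable} if this function is bounded and Lipschitz for $\|\cdot\|_\HS$, for every $q<\infty$. Products and averages of stable variables are stable. If $F$ is stable, then $\Exp_UF$ is Lipschitz in $U$, and Lemma~\ref{conc}(b) gives
\begin{equation}\label{stable}
\Exp_UF=\Exp F+O(n^{-1/2})\,.
\end{equation}
In particular, for a bounded function $g$ on the spectrum of $C$ and unit vectors $u,u'$,
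\begin{equation}\label{entry}
u^Tg(C)u'=\tau(g(C))\,u\cdot u'+O(n^{-1/2})\,.
\end{equation}
For every fixed matrix $A$, Doob's inequality gives
\begin{equation}\label{doob}
\|AW^0\|=O(\|A\|_\HS)\,.
\end{equation}
Applying this to $A=U-U'$ and using Lemma~\ref{conc}(a), we see that the following are stable:
\begin{itemize}
\item $f(\omega)-\Exp_Uf$ for Lipschitz $f$, and $f(\omega)$ itself if $f$ is also bounded;
\item $p\cdot V$ and $p\cdot w(e)$, where $p=p(U)$ is a bounded Lipschitz vector, $V$ is a residual, and $\|e\|_2$ is bounded.
\end{itemize}
Variables of the second kind are uniformly sub-Gaussian under $P_U$. Thus the exponential of a linear combination of them, with bounded stable coefficients, is stable too. By (\ref{doob}), $\Exp_Uf$ is Lipschitz in $U$ for every Lipschitz $f$, so also $f-\Exp f=O(1)$.

We now use the invariance of the prior. For antisymmetric $A$, let $\partial_A$ be the derivative along $U\mapsto e^{\epsilon A}U$, with $(W^0,W',\zeta)$ fixed. Thus $\partial_AW=AW$ and $\partial_Ag(C)=Ag(C)-g(C)A$. The derivative is linear in $A$, and a random $A$ is substituted after differentiating. Write $x\wedge y:=xy^T-yx^T$.

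\begin{Lemma}[integration by parts over rotations]${}$\\\label{ibp}
Let $H\subset\R^n$ be a subspace with orthonormal basis $v_1,\dots,v_\nu$ and projection $\Pi$. Let $p\in H$ be a random vector with $\partial_Ap=Ap$ for all antisymmetric $A=\Pi A\Pi$. Suppose that $p$, a vector $V$ and a scalar $\Psi$ are $C^1$ in $U$, and that they and their derivatives have all moments. With $\dv_pV:=\sum_iv_i\cdot\partial_{v_i\wedge p}V$, we have
\begin{equation}\label{rot}
(\nu-1)\,\Exp[\Psi\,p\cdot V]=\Exp[\Psi\,\dv_pV]+\Exp[\partial_{\Pi V\wedge p}\Psi]\,.
\end{equation}
If $n-\nu\le k$ and $F$ is as in (\ref{res}), then $\dv_pF$ differs from $n\,\theta(p\cdot W)$ by at most a constant times $|p|\,\|W\|$.
\end{Lemma}

\noindent
Proof: Put $p_j:=v_j\cdot p$. Invariance of Haar measure gives $\Exp[\partial_{v_i\wedge v_j}(p_j\Xi)]=0$ for a scalar $\Xi$. Moreover,
\[
\sum_j\partial_{v_i\wedge v_j}p_j=\sum_j(\delta_{ij}p_j-p_i)=-(\nu-1)p_i\,.
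\]
Hence $\Exp[\partial_{v_i\wedge p}\Xi]=(\nu-1)\Exp[p_i\Xi]$. Taking $\Xi=\Psi\,v_i\cdot V$ and summing over $i$ yields (\ref{rot}). Since $(v_i\wedge p)W_s=v_i(p\cdot W_s)-p\,(v_i\cdot W_s)$, we have
\[
\dv_pF=\int\Big(\tr(\Pi J_s)\,p\cdot W_s-\Pi W_s\cdot J_sp\Big)\mu(ds)\,,
\]
which gives the last claim. $\Box$

\begin{Lemma}[residuals are almost orthogonal to the noise]${}$\\\label{orth}
Let $V,V'$ be residuals, and let $g$, $\|e\|_2$ and $\|e'\|_2$ be bounded.\\
(a) $V\cdot V'=\Exp[V\cdot V']+O(\sqrt n)$, and $w(e)\cdot g(C)w(e')=n\,\tau(g(C)C)\langle e,e'\rangle+O(\sqrt n)$.\\
(b) $V\cdot g(C)w(e)=O(\sqrt n)$, and $n^{-1/2}\,\Exp_U[V\cdot g(C)w(e)]$ is Lipschitz in $U$.\\
(c) $\sup_t|V\cdot W_t|$ and $\sup_t|w(e)\cdot W_t-n\tau(C)\bar e(t)|$ are $O(\sqrt n)$.\\
(d) For a bounded vector $p=p(U)$, we have $\|\theta(p\cdot W)\|_{3/2}=O(\delta_n)$.
\end{Lemma}

\noindent
Proof: Given $U$, the vectors in (a) and (b) have length $O(\sqrt n)$ and are Lipschitz for the Cameron--Martin norm. By Lemma~\ref{conc}(a), each inner product is within $O(\sqrt n)$ of its conditional mean. For the second product in (a), this mean is the stated one. For the first, $V\cdot V'/n$ is an average of stable variables, so (\ref{stable}) applies. This proves (a).

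For (b), put $p:=g(C)w(e)=Ug(\Lambda)\int e\,dW^0$. Replacing $U$ by $U'$ changes $V$ and $p$ by vectors of length $O(\|U-U'\|_\HS)$, which gives the Lipschitz claim. By Lemma~\ref{conc}(b), it remains to bound $\Exp[p\cdot V]$. This equals $\Exp[p\cdot F]$ because $\Exp_Up=0$. Lemma~\ref{ibp} with $H=\R^n$ and $\Psi=1$ gives
\[
(n-1)\,\Exp[p\cdot F]=n\,\Exp\,\theta(p\cdot W)+O(n)\,.
\]
By (a), $p\cdot W_s$ is within $O(\sqrt n)$ of a non-random number. Since $\Exp\,\tau(J_s)=0$, we get $\Exp\,\theta(p\cdot W)=O(\sqrt n)$, as required.

By (a), (b) and linearity, both processes in (c) have increments $O(\sqrt{n|t-s|})$. They vanish at $0$, so Kolmogorov's continuity theorem gives (c).

For (d), suppose first that the drift is smooth. Then $D_t$, and by Duhamel's formula $\Phi(t,s)$ and $J_s$, are Lipschitz functions of $\omega$ in the Hilbert--Schmidt norm. Thus $\sqrt n\,\tau(J_s)$ is Lipschitz and has mean zero. It is therefore $O(1)$, and (d) follows.

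In the general case, let $\|e\|_2=1$. Given $U$, the vector $\xi:=C^{-1/2}w(e)$ is standard Gaussian and independent of $(W-\bar e\,w(e),W',\zeta)$. Fix the latter and apply Lemma~\ref{conc}(c) to the map $\xi\mapsto C^{-1/2}V$, whose Jacobian is bounded and has trace $n\theta(\bar e)$. We obtain
\[
\|V\cdot C^{-1}w(e)-n\theta(\bar e)\|_2=O(\sqrt n)\,,
\]
so $\|\theta(\bar e)\|_2=O(n^{-1/2})$ by (b). Divide $[0,T]$ into $\ell$ equal intervals, with $L^2$-normalized indicators $e^{(j)}$. The piecewise linear interpolation of $p\cdot W$ is $\sum_j(p\cdot w(e^{(j)}))\,\bar e^{(j)}$, and at each time it differs from $p\cdot W$ by $O(\ell^{-1/2})$. The inequalities of H\"older and Minkowski give
\[
\|\theta(p\cdot W)\|_{3/2}=O(\ell\,n^{-1/2}+\ell^{-1/2})\,.
\]
Take $\ell=\lceil n^{1/3}\rceil$. $\Box$

\medskip
From now on, $H$ is the orthogonal complement of $u_1,\dots,u_k$. Call a random variable {\it invariant} if it is unchanged when $U$ is multiplied on the left by a rotation of $H$. Examples are $u_l^Tg(C)w(e)$ and $u_l^Tg(C)u_j$. The vectors $p=\Pi g(C)u_l$ satisfy the hypothesis of Lemma~\ref{ibp}. Part (a) of the next lemma is the identity that would hold exactly if $R$ were an independent Gaussian vector with covariance $\Gamma$.

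\begin{Lemma}[residuals act as independent Gaussian noise]${}$\\\label{stein}
For residuals $V_1,\dots,V_k$ put
\[
p_l:=\Pi Gu_l,\qquad R_l:=p_l\cdot V_l,\qquad \Gamma_{lj}:=\Exp[p_l\cdot p_j]\,\Exp[V_l\cdot V_j]/n\,.
\]
Let $\Psi=\psi(f(\omega),\chi,R)$, where $f$ is a Lipschitz $C^1$ map into $\R^{k+1}$, $\chi$ is a vector of invariant variables that is $C^1$ in $U$, and $\psi$ is $C^1$. Assume that $\Psi$, $\nabla_f\psi$ and $\nabla_R\psi$ are $O(1)$.\\
(a) We have
\[
\Exp[R_l\Psi]=\sum_j\Gamma_{lj}\,\Exp\Big[\frac{\partial\psi}{\partial R_j}\Big]+O(\delta_n)\,.
\]
(b) Let $\psi$ be independent of $R$, and let $p=\Pi g(C)u_l$, with $g$ and $\|e\|_2$ bounded. If $f'[y]$ denotes the derivative of $f$ along a perturbation $y$ of $W$, then
\[
\Exp\big[\nabla_f\psi\cdot f'[\bar e\,p]\big]=O(n^{-1/2})\,.
\]
\end{Lemma}

\noindent
Proof: For (a), apply (\ref{rot}) to $p_l$ and $V_l=F-\Exp_UF$. Only rotations of $H$ occur, so $\chi$ is never differentiated. Since $p_l$ depends on $U$ alone,
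\[
\dv_{p_l}V_l=\dv_{p_l}F-\Exp_U\dv_{p_l}F\,.
\]
By Lemmas~\ref{ibp} and \ref{orth}(d), this has $L^{3/2}$-norm $O(n\delta_n)$. So the first term on the right of (\ref{rot}) is $O(n\delta_n)$.

For the second term, let $A:=\Pi V_l\wedge p_l$. Then $\|A\|_\HS=O(\sqrt n)$ and
\[
AW_t=\Pi V_l\,(p_l\cdot W_t)-p_l\,(\Pi V_l\cdot W_t)\,.
\]
The components of $V_l$ and $W$ orthogonal to $H$ are $O(1)$. Lemma~\ref{orth}(c) therefore gives $\|AW\|=O(\sqrt n)$, and hence $\partial_Af=O(\sqrt n)$. Likewise $|\partial_AV_j|=O(\sqrt n)$, because the centering term contributes at most a constant times $\|A\|_\HS$, by (\ref{doob}). Consequently,
\begin{eqnarray*}
\partial_AR_j&=&Ap_j\cdot V_j+O(\sqrt n)\\
&=&(p_l\cdot p_j)(\Pi V_l\cdot V_j)-(p_j\cdot V_l)(p_l\cdot V_j)+O(\sqrt n)\\
&=&n\Gamma_{lj}+O(\sqrt n)\,.
\end{eqnarray*}
The last step uses Lemma~\ref{orth}(a), and (\ref{stable}) for $p_l\cdot p_j$. Dividing (\ref{rot}) by $\nu-1=n+O(1)$ proves (a).

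For (b), apply (\ref{rot}) to $V=w(e)$. Here $\partial_AV=AV$, so $\dv_pV=(\nu-1)\,p\cdot V$, and (\ref{rot}) reduces to $\Exp[\partial_A\Psi]=0$ for $A=\Pi w(e)\wedge p$. Now $\partial_A\Psi=\nabla_f\psi\cdot f'[AW]$. By Lemma~\ref{orth}(c),
\[
\|AW+n\tau(C)\,\bar e\,p\|=O(\sqrt n)\,.
\]
Divide by $n\tau(C)$. $\Box$

\medskip
The self-response was defined through the unknown mechanism. It can nevertheless be computed from traces. Define an operator $K$ on $L^2[0,T]$, which depends only on the observed distribution, by
\[
\langle a,Ka'\rangle:=\frac1\kappa\,\tau\Big(G\,\Cov_U\Big(\int a\,dX,\int a'\,dX\Big)\Big)\,.
\]

\begin{Theorem}[traces determine the self-response]${}$\\\label{self}
There are constants $c,c'>0$ such that for $n\ge c'$ and $0<\epsilon\le c$, the following holds with probability at least $1-2e^{-cn\epsilon^2}$. There is exactly one square-integrable causal kernel $\hat M$ with $K=(\I+\hat M)(\I+\hat M)^*$, and
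\[
\|K-(\I+M)(\I+M)^*\|_\HS+\|\hat M-M\|_\HS\le c'(\delta_n+\epsilon)\,.
\]
\end{Theorem}

\noindent
Proof: By (\ref{split}) and $\tau(GC)=\kappa$,
\begin{equation}\label{Kerr}
K-(\I+M)(\I+M)^*=K_1(\I+M^*)+(\I+M)K_1^*+K_2\,,
\end{equation}
where
\[
(K_1e)(t):=\frac{\Exp_U[r_t\cdot Gw(e)]}{n\kappa},\qquad K_2(t,s):=\frac{\Exp_U[r_t\cdot Gr_s]}{n\kappa}\,.
\]

Fix $t$ and take $J,\mu$ from $r_t$. Gaussian integration by parts shows that $K_1$ has the kernel $K_1(t,s)=\kappa^{-1}\int_{[s,T]}\Exp_U\tau(J_{s'}CG)\,\mu(ds')$, which has bounded variation in $s$. Thus $K_1(t,\cdot)$ is within $O(n^{-1/2})$ in $L^2$ of its projection onto the step functions with $n$ equal steps. By Lemma~\ref{orth}(b) and duality, $\|\Exp K_1(t,\cdot)\|_2=O(n^{-1/2})$, and $U\mapsto\sqrt n\,K_1(t,\cdot)$ is Lipschitz into $L^2$. So each of the $n$ orthonormal coefficients of the projection has variance $O(n^{-2})$. Together these bounds give $\Exp\|K_1\|^2_\HS=O(1/n)$.

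For $K_2$, write $r_t\cdot Gr_s=\sum_u(u\cdot r_s)(Gu\cdot r_t)$, summing over the coordinate vectors. Let $r_s=F-\Exp_UF$. Since $\Exp_Ur_t=0$, the mean of a summand is unchanged if we replace $u\cdot r_s$ by $\Psi:=u\cdot(F-\Exp F)$. By (\ref{entry}), $Gu\cdot r_t=\Pi Gu\cdot r_t+O(n^{-1/2})$, where $\Pi$ projects onto $u^\perp$. Lemma~\ref{stein}(a) with $k=1$ now gives $\Exp K_2(t,s)=O(\delta_n)$. As $K_2(t,s)$ is the conditional mean of a stable variable, it is Lipschitz in $U$, and $\Exp\|K_2\|^2_\HS=O(\delta_n^2)$.

The Hilbert--Schmidt norm of (\ref{Kerr}) is therefore a Lipschitz function of $U$ with mean $O(\delta_n)$. Lemma~\ref{conc}(b) bounds it as claimed.

What remains is a triangular factorization in the sense of \cite{GK}. Put $B:=(\I+M)^{-1}K(\I+M^*)^{-1}-\I$. We may assume $\|B\|_\HS\le1/8$. The map that sends a causal kernel $Q$ to the causal part of $B-QQ^*$ is a contraction of the ball $\|Q\|_\HS\le2\|B\|_\HS$. Its fixed point satisfies $(\I+Q)(\I+Q)^*=\I+B$, and we set $\I+\hat M:=(\I+M)(\I+Q)$. For uniqueness, recall that the operators $\I+Q$ with $Q$ causal and square-integrable form a group. The quotient of two factors of $K$ is a unitary element $\I+Q$ of this group. Then $Q$ and $Q^*$ are both causal, so $Q=0$. $\Box$

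\medskip
We can now state the main result. For an intervention (\ref{force}), define
\begin{equation}\label{instr}
a_l:=\frac1\kappa(\I+\hat M^*)^{-1}e_l,\qquad Y_l:=u_l^TG\int_0^Ta_l(t)\,d(X_t-\Exp_UX_t),\qquad\Sigma:=\Cov_U(Y)\,,
\end{equation}
and the weight
\begin{equation}\label{weight}
\rho(Y,\Sigma):=\exp\Big(\alpha\cdot Y-\frac12\,\alpha^T\Sigma\,\alpha\Big)\,.
\end{equation}
The weight is a function of the observed trajectory, and this function is determined by the observed distribution and the intervention.

\begin{Theorem}[causal effects are observable covariances]${}$\\\label{main}
Assume (A1) and (A2). Let $h$ be an intervention and $\varphi$ a $1$-Lipschitz functional of the path $S$. There are constants $c,c'>0$, depending only on $L,T,k$, such that for $n\ge c'$ and $0<\epsilon\le c$,
\[
\Big|\,\Exp^h_U\varphi-\Exp_U\varphi-\Cov_U\big(\varphi,\rho(Y,\Sigma)\big)\Big|\le c'(\delta_n+\epsilon)
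\]
with probability at least $1-4e^{-cn\epsilon^2}$.
\end{Theorem}

\noindent
Proof: Let $Y^0_l:=u_l^TC^{-1}w(e_l)$ and $\Sigma^0:=\Cov_U(Y^0)$. Since $\alpha_l$ is determined before $e_l$ becomes non-zero,
\[
\rho(Y^0,\Sigma^0)=\exp\Big(\int h_t^TC^{-1}dW_t-\frac12\int h_t^TC^{-1}h_t\,dt\Big)\,.
\]
The integral $\int|h_t|^2dt$ is bounded, so Girsanov's theorem gives
\[
\Exp_U^h\varphi-\Exp_U\varphi=\Cov_U\big(\varphi,\rho(Y^0,\Sigma^0)\big)\,.
\]
We have to replace the unobservable $Y^0$ by $Y$.

For fixed $U$, a change of the $a_l$ by at most $\eta\le1$ in $L^2$ changes $Y$ by a sub-Gaussian vector with parameter $O(\eta)$, by (\ref{split}). It thus changes $\Cov_U(\varphi,\rho(Y,\Sigma))$ by $O(\eta)$. By Theorem~\ref{self}, we may therefore use $M$ instead of $\hat M$ in (\ref{instr}), and we do so from now on. Then
\[
(\varphi-\Exp_U\varphi)\big(\rho(Y,\Sigma)-\rho(Y^0,\Sigma^0)\big)
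\]
is stable. By Lemma~\ref{conc}(b), it suffices to show that its mean is $O(\delta_n)$.

At a cost of $O(n^{-1/2})$, replace $\varphi-\Exp_U\varphi$ by $\varphi_0:=\varphi-\Exp\varphi$. The map $f:=(\varphi_0,\alpha)$ is a Lipschitz function of $\omega$, and the rest of the proof does not use that $\alpha$ is non-anticipating. We may thus assume that $f$ is $C^1$. Indeed, composing $f$ with piecewise linear interpolation of the paths and mollifying preserves the Lipschitz constant and the bound on $\alpha$, and for fixed $n$ we can pass to the limit by dominated convergence.

{\it Step 1: from $C^{-1}$ to $G/\kappa$.} Put
\[
q_l:=(G/\kappa-C^{-1})u_l,\quad B_l:=q_l\cdot w(e_l),\quad Y^\lambda:=Y^0+\lambda B,\quad \Sigma^\lambda:=\Cov_U(Y^\lambda)\,.
\]
Both $Y^\lambda$ and $\Sigma^\lambda$ are invariant. For $0\le\lambda\le1$ and $\Psi_l:=\varphi_0\alpha_l\,\rho(Y^\lambda,\Sigma^\lambda)$,
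\[
\frac d{d\lambda}\Exp[\varphi_0\,\rho(Y^\lambda,\Sigma^\lambda)]=\sum_l\Exp\Big[\Psi_l\Big(B_l-\sum_j\Cov_U(B_l,Y_j^\lambda)\,\alpha_j\Big)\Big]\,.
\]
By Gaussian integration by parts, $\Exp_U[B_l\Psi_l]$ is the conditional mean of the derivative of $\Psi_l$ along the perturbation $\bar e_l\,Cq_l$ of $W$. The derivative through $Y^\lambda$ cancels the sum over $j$. What is left is
\[
\sum_l\Exp\big[\nabla_f\Psi_l\cdot f'[\bar e_l\,Cq_l]\big],\qquad Cq_l=(CG/\kappa-\I)u_l\,.
\]
The matrix $CG/\kappa-\I$ has trace zero. By (\ref{entry}), the component of $Cq_l$ orthogonal to $H$ is $O(n^{-1/2})$. The component in $H$ contributes $O(n^{-1/2})$ by Lemma~\ref{stein}(b). Hence
\[
\Exp[\varphi_0\,\rho(Y^1,\Sigma^1)]=\Exp[\varphi_0\,\rho(Y^0,\Sigma^0)]+O(n^{-1/2})\,.
\]

{\it Step 2: adding the residuals.} Take $V_l:=r(a_l)$ in Lemma~\ref{stein}, and now let $\Psi_l:=\varphi_0\alpha_l\,\rho(Y^1+\lambda R,\Sigma^1+\lambda^2\Gamma)$. Then $\partial\Psi_l/\partial R_j=\lambda\alpha_j\Psi_l$, and Lemma~\ref{stein}(a) gives
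\[
\frac d{d\lambda}\Exp[\varphi_0\,\rho(Y^1+\lambda R,\Sigma^1+\lambda^2\Gamma)]=\sum_l\Exp\Big[\Psi_l\Big(R_l-\lambda\sum_j\Gamma_{lj}\alpha_j\Big)\Big]=O(\delta_n)\,.
\]
In both steps the moment hypotheses of Lemma~\ref{stein} hold, because $\varphi_0=O(1)$, $\alpha$ and the covariance matrices are bounded, and $Y^\lambda$ and $R$ are sub-Gaussian.

{\it Step 3: comparison with the observable weight.} We have $Y^1_l=u_l^TGw(e_l)/\kappa$. By (\ref{split}), (\ref{entry}) and $\tau(G)=0$,
\[
Y_l=Y^1_l+Gu_l\cdot V_l=Y_l^1+R_l+O(n^{-1/2})\,.
\]
Lemma~\ref{stein}(a) with $\Psi=Y_j^1$ and $\Psi=R_j$ gives $\Exp[R_lY^1_j]=O(\delta_n)$ and $\Exp[R_lR_j]=\Gamma_{lj}+O(\delta_n)$. By (\ref{stable}), the same holds with $\Exp_U$ in place of $\Exp$. Thus $\Sigma=\Sigma^1+\Gamma+O(\delta_n)$, and
\[
\rho(Y,\Sigma)=\rho(Y^1+R,\Sigma^1+\Gamma)+O(\delta_n)\,.
\]
Combining the three steps completes the proof. $\Box$

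\medskip
If $\varphi$ depends only on $X$, the theorem computes $\Exp_U^h\varphi$ from the observed distribution. Taking $\epsilon$ of order $\sqrt{\log n/n}$ makes it hold simultaneously for polynomially many pairs $(h,\varphi)$, for instance for the effect of every $X^i$ on every $X^j$. The force is of order one, so the formula covers the non-linear part of the response.

Feedback also gives access to perfect interventions. For a set $I$ of at most $k$ observed coordinates and a path $x:[0,T]\to\R^I$, the operation $do(X^I=x)$ deletes the equations for $X^I$ and substitutes $x(t)$ for $X_t^I$ in the others \cite{Sokol}.

\begin{Theorem}[perfect interventions are identifiable]${}$\\\label{do}
Let $\varphi$ be a $1$-Lipschitz functional of the observed coordinates outside $I$, with $|\varphi|\le1$. For every $\gamma>0$ there are a weight $\rho$ of the form (\ref{weight}) and constants $c,c'>0$, depending only on $\gamma,L,T,k$, with the following property. For $n\ge c'$ and all $U$ outside a set of probability $4e^{-cn}$, if $x(t)-\Exp_UX^I_t$ is bounded by $L$ and $L$-Lipschitz in $t$, then
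\[
\big|\,\Exp_U[\varphi\,|\,do(X^I=x)]-\Exp_U\varphi-\Cov_U(\varphi,\rho)\big|\le\gamma\,.
\]
\end{Theorem}

\noindent
Proof: Take a grid $t_j=j\Delta$ on $[0,T]$. During $[t_j,t_{j+1})$, apply to $X^I$ the force $-(X^I_{t_j}-x(t_j))/\Delta$, with each coordinate of the numerator clipped to $[-\Theta,\Theta]$. This has the form (\ref{force}) once $k$ and $L$ are enlarged in terms of $\Delta$ and $\Theta$. By Theorem~\ref{main}, it suffices to show that $\Exp^h_U\varphi$ is within $O(\Delta^{1/3}+1/\Theta)$ of $\Exp_U[\varphi\,|\,do(X^I=x)]$.

Fix $U$, drive all systems by the same noise, and ignore the clipping at first. Let $d$ and $d^0$ be the paths $X^I-x$ with and without the force, and let $o$ be the largest oscillation of $d^0$ over a grid interval. By Gronwall's inequality, the two states differ by at most a constant times $\|d\|+\|d^0\|$. So for $t\in[t_j,t_{j+1}]$,
\[
\Big|d_t-\Big(1-\frac{t-t_j}\Delta\Big)d_{t_j}\Big|\le\eta:=o+c_1\Delta(\|d\|+\|d^0\|)\,.
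\]
It follows that $|d_{t_j}|\le\eta$ for $j\ge1$, that $|d_t|\le2\eta$ for $t\ge\Delta$, and that $\|d\|\le\|d^0\|+2\eta$. Since $o\le2\|d^0\|$, for small $\Delta$ we get
\[
\|d\|\le6\|d^0\|,\qquad\int_0^T|d_t|\,dt\le c_2(o+\Delta\|d^0\|)\,.
\]
By Gronwall's inequality again, the other coordinates differ from their values under $do(X^I=x)$ by at most a constant times this integral.

Under $P_U$, the hypothesis on $x$ and Lemma~\ref{conc}(a) show that $d^0_0=O(1)$ and that $d^0$ has increments $O(\sqrt{|t-s|})$. Kolmogorov's theorem gives $\Exp_U\|d^0\|=O(1)$ and $\Exp_Uo=O(\Delta^{1/3})$. Finally, the clipping is inactive unless $6\|d^0\|>\Theta$, which has probability $O(1/\Theta)$. $\Box$

\medskip
The next theorem shows that exact identification in finite dimension is impossible, that the rate $n^{-1/2}$ cannot be improved, and that anisotropy is necessary.

\begin{Theorem}[limits of identifiability]${}$\\\label{lower}
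Let $T=2$, let the eigenvalues of $\Lambda$ lie in $[1/2,2]$, and allow any $\kappa\ge0$. Let $u_1,u_2$ be the first two coordinate vectors, $e(t):=\sqrt3\,(1-t)_+$, $h_t:=e(t)u_1$ and $\varphi:=u_2\cdot X_T$. For $n$ larger than an absolute constant, consider any measurable rule that estimates $\Exp_U^h\varphi-\Exp_U\varphi$ from the exact observed distribution. There is a linear mechanism satisfying (A1) with $L=2$ for which the rule errs by at least
\[
\tfrac1{800}\min\big\{1,(n\kappa)^{-1/2}\big\}
\]
with probability at least $1/3$.
\end{Theorem}

\noindent
Proof: Let $X_0=0$ and $A:=\gamma u_2u_1^T$. The hidden variables are two jointly Gaussian centered vectors $\xi,\xi'\in\R^n$, constant in time, and $Z_t:=\sqrt3\int_0^{\min(t,1)}X_s\,ds$. The drift of $X$ is $e(t)\xi$ for $t\le1$ and $AZ_t+\xi'$ for $t>1$. Then
\[
x:=Z_1=\int e\,dX=\xi+w(e),\qquad y:=X_2-X_1=Ax+\xi'+W_2-W_1\,.
\]
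The force adds $u_1$ to $x$, so its effect on $\varphi$ is $\gamma$. The path $X_t-\bar e(t)x-(t-1)_+y$ is independent of $(x,y)$ under $P_U$, and its law depends only on $C$. Hence the observed distribution is determined by $C$ and the covariance matrix of $(x,y)$.

For a matrix $Q$ and a symmetric matrix $Q'$, put $B:=Q-(1+\tau(\Lambda))A$ and choose
\[
\Cov(\xi)=\I,\quad\Cov(\xi',\xi)=B,\quad\Cov(\xi')=\I+Q'-AB^T-BA^T-(1+\tau(\Lambda))AA^T.
\]
Let $s:=1/100$. If $0\le\gamma\le s$ and $\|Q\|,\|Q'\|\le3s$, the joint covariance lies between $\I/2$ and $2\I$. It then defines an admissible mechanism, which does not depend on $U$. We find
\[
\Cov_U(x)=\I+C,\quad\Cov_U(y,x)=Q+AG,\quad\Cov_U(y)=\I+C+Q'+AGA^T.
\]

Now let the entries of $Q$, and those of $Q'$ on and above the diagonal, be independent centered Gaussians of variance $s^2/n$. The relative entropy between the laws of $(U,Q+AG,Q'+AGA^T)$ and $(U,Q,Q')$ is at most
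\[
n\gamma^2\,\Exp|Gu_1|^2/s^2=n\gamma^2\kappa/s^2\,.
\]
For $\gamma:=(s/4)\min\{1,(n\kappa)^{-1/2}\}$ this is at most $1/16$. By Pinsker's inequality, the total variation distance is below $1/5$. The event $\|Q\|,\|Q'\|\le3s$ has probability tending to one, so for large $n$ the distance stays below $1/3$ after conditioning on it.

We thus have two priors on mechanisms, with effects $0$ and $\gamma$, under which the probabilities of an error of at least $\gamma/2$ add up to at least $2/3$. Some mechanism in the support of one of them has the asserted property. $\Box$

\section{Inference algorithm and sample size}\label{Alg}

Alg.~\ref{alg} is the empirical version of Theorem~\ref{main}. Its input consists of independent trajectories of one system, observed in continuous time. Let $\mathcal M$ be the set of causal kernels that are bounded by $Le^{LT}$ and $L^2e^{LT}$-Lipschitz in $s\in[0,t]$. For $Q\in\mathcal M$, put
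\[
k_Q(t,s):=\big\langle(\I+Q^*)1_{[0,t]},(\I+Q^*)1_{[0,s]}\big\rangle\,.
\]

\begin{algorithm}[t]
\caption{Estimating the effect of an intervention from generic noise}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $2N$ trajectories of $X$, an intervention (\ref{force}), a functional $\varphi(X)$
\STATE Obtain $C$, $G$ and $\kappa$ from the quadratic variation of one trajectory
\STATE On the first $N$ trajectories, form $\hat k(t,s):=\kappa^{-1}\tau\big(G\,\widehat{\Cov}(X_t-X_0,X_s-X_0)\big)$
\STATE Let $\hat Q\in\mathcal M$ minimize $\|k_Q-\hat k\|_{L^2}$, and put $a_l:=\kappa^{-1}(\I+\hat Q^*)^{-1}e_l$
\STATE On the other $N$ trajectories, evaluate $Y$ and $\rho$ as in (\ref{instr}) and (\ref{weight}), using these $a_l$, sample means and sample covariances
\STATE {\bfseries Output:} the sample covariance of $\varphi$ and $\rho$
\end{algorithmic}
\end{algorithm}

The algorithm never estimates the drift. It fits one scalar kernel and a $k\times k$ covariance matrix, which is why the sample size need not grow with $n$ or $m$.

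\begin{Theorem}[the sample size is independent of the dimension]${}$\\\label{sample}
Fix $\gamma>0$ and the time profiles $e_1,\dots,e_k$. There are $c,c'>0$, depending only on these and on $L,T$, such that the following holds for $n,N\ge c'$ and $1$-Lipschitz $\varphi$. For all $U$ outside a set of probability $4e^{-cn}$, the output of Alg.~\ref{alg} is within $\gamma$ of $\Exp_U^h\varphi-\Exp_U\varphi$ with probability at least $3/4$.
\end{Theorem}

\noindent
Proof: The set $\mathcal M$ is closed, convex and bounded in $L^2$, hence weakly compact and metrizable. It does not depend on $n$. Let $Q_j\to Q$ weakly in $\mathcal M$. For each $a\in L^2$, the functions $Q_j^*a$ are uniformly bounded and equicontinuous, so they converge uniformly to $Q^*a$. The inverses $(\I+Q_j^*)^{-1}$ are uniformly bounded. Thus $Q\mapsto k_Q$ and $Q\mapsto(\I+Q^*)^{-1}e_l$ are continuous into $L^2$. The first map is injective by uniqueness of the triangular factorization. By compactness, the minimum in Alg.~\ref{alg} is attained, and $(\I+Q^*)^{-1}e_l$ is a uniformly continuous function of $k_Q$.

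Up to the factor $1/\kappa$, $\hat k(t,s)$ is an average of $n$ sample covariances of uniformly sub-Gaussian variables. Under $P_U$, it is therefore within $O(N^{-1/2})$ of $\langle1_{[0,t]},K1_{[0,s]}\rangle$. On the event of Theorem~\ref{self}, the latter is within $O(\delta_n+\epsilon)$ of $k_M(t,s)$. Since $M\in\mathcal M$, we have $\|k_{\hat Q}-k_M\|_{L^2}\le2\|\hat k-k_M\|_{L^2}$. For small $\epsilon$ and large $n,N$, the $a_l$ are thus as close as we wish to $\kappa^{-1}(\I+M^*)^{-1}e_l$, with probability at least $7/8$.

The proof of Theorem~\ref{main} then shows that $\Cov_U(\varphi,\rho)$, computed with these $a_l$, is within $\gamma/2$ of the effect. Given the $a_l$, the variables $Y$, $\rho$ and $\varphi-\Exp_U\varphi$ have bounded moments of every order, and $\alpha$ is bounded. By Chebyshev's inequality, the remaining sample averages add an error of at most a constant times $N^{-1/2}$, with probability at least $7/8$. $\Box$

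\medskip
Taking the median of $O(\log n)$ independent runs makes the failure probability polynomially small. So $O(\log n)$ trajectories give, to any fixed accuracy, the effect of pushing $X^i$ on the mean of $X^j_T$ for all $n^2$ pairs at once.

\section{Outlook: weaker forms of independence}\label{Gen}

The noise covariance need not be exactly independent of the mechanism. Suppose that, given the mechanism, the law of $U$ has a density at most $e^{\eta n}$ with respect to Haar measure. The exceptional set in Theorem~\ref{main} then has probability at most $4e^{\eta n-cn\epsilon^2}$. For small $\eta$ we may take $\epsilon^2=2\eta/c+\delta_n$, and the effects remain identifiable whenever $\eta\to0$. Thus a mechanism can defeat the method only if it is tuned to a set of orientations of exponentially small measure.

Other groups are suggested in \cite{JHS,Besserve}. Our proof uses the rotations that fix the directions of intervention: they move the weights $Gu_l$ of the instrument while leaving its covariance with $u_l\cdot W$ unchanged. We do not know whether smaller groups suffice, such as permutations acting on a dense covariance matrix.

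\section{Discussion}

Generic orientation was introduced in \cite{JHS} to decide between two linear models. In continuous time it determines the effects of interventions in non-linear systems with feedback and hidden variables. The mechanism itself need not be generic, since the bounds hold uniformly under (A1).

The assumptions limit the scope in several ways. The noise of the observed variables must be additive, anisotropic and independent of the hidden noise. The initial state must not depend on $U$, so the results cover repeated trials and not a single stationary recording. The bound on the Jacobian allows every observed variable to be strongly confounded, but it excludes a single hidden factor with an influence of order one on all $n$ of them. Finally, our constants grow quickly with $L$, $T$ and the size of the force, and we report no experiments. Whether moderate dimensions suffice in practice, and whether the rate $n^{-1/2}$ holds without smoothness, remain open.

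\end{document}
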